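\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{On Spurious Convergence of the Separating Hill Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable Hill estimate is commonly read as evidence of a power law tail. In one dimension, a theorem of Mason supports this reading. We ask whether it remains valid for the separating Hill estimator of an unbounded elliptical distribution, when the location and scatter that are plugged in may be wrong. We give a necessary and sufficient condition for convergence under arbitrary estimators of location and scatter. In the plane, convergence always implies that the distribution has an extreme value index. The same holds in every dimension for the sample covariance matrix, without moment conditions. From dimension three on, however, a scatter matrix arbitrarily close to the true one can make the estimator asymptotically normal around any prescribed positive value, although no extreme value index exists. We determine exactly which eigenvalue multiplicities of the misspecification allow this.
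\end{abstract}

\section{Introduction}

Extrapolation beyond the range of heavy tailed data rests on the assumption that the tail is regularly varying. The usual evidence for this assumption is that the estimator of \citet{Hill} settles down. For univariate data the practice has a theoretical basis: \citet{Mason} proved that convergence of the Hill estimator characterizes regular variation.

For elliptical distributions, \citet{DIV} proposed the separating Hill estimator, which is the Hill estimator of the Mahalanobis distances. \citet{HDI} showed that it stays consistent when location and scatter are estimated consistently, and asymptotically normal when they are estimated at rate $\sqrt n$. \citet{PIV24,PIV25} carried this analysis over to extreme quantile regions and to the moment estimator. All these results assume that the extreme value index exists, and that the estimated distances are close to the true ones.

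Below we consider the opposite direction. \emph{If the separating Hill estimator converges, must the distribution have an extreme value index?} For the true Mahalanobis distance, the answer is yes by Mason's theorem. It is also yes if the distance is replaced by a single coordinate (see \citealp{Hashorva06,Hashorva10}). Between these two cases lie many distances that are used in practice, such as the Euclidean norm, or the distance given by the sample covariance matrix when the variance is infinite.

The closest earlier result is due to \citet{JMRS}. They showed that multiplication by an independent factor can conceal a lack of regular variation exactly when the Mellin transform of the factor vanishes somewhere on a vertical line. A fixed wrong scatter matrix produces such a factor. Their criterion does not tell which scatter matrices, if any, give a zero, and it does not cover matrices computed from the data. These two problems are the subject of this paper.

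The answer depends on the dimension $d$. Let $\Sigma$ be the true scatter and $S$ the one that is used. If the largest eigenvalue of $S^{-1}\Sigma$ has multiplicity at least $d/2$, which is automatic in the plane, then $S$ cannot create a power law. For every other pattern of multiplicities, power laws of every index can be created. When $d\ge3$, the matrices that do so are dense in an explicit neighborhood of $\Sigma$. For estimated location and scatter, we characterize convergence with no assumption on the estimators, and deduce that the sample covariance matrix never creates a power law.

Section \ref{sec:uni} recalls the univariate results that we use. Section \ref{sec:fixed} treats a fixed misspecified scatter matrix, and Section \ref{sec:est} treats estimated location and scatter.

\section{Detection of a positive extreme value index}\label{sec:uni}

Throughout, $\gamma>0$ and $\alpha=1/\gamma$. We write $f\in RV_{-\alpha}$ if $f(tx)/f(t)\to x^{-\alpha}$ as $t\to\infty$ for all $x>0$. A random variable has extreme value index $\gamma$ if and only if its tail function is in $RV_{-\alpha}$, and $\alpha$ is then its tail index. A sequence of integers $k_n$ is \emph{intermediate} if $k_n\to\infty$ and $k_n/n\to0$.

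We index order statistics in decreasing order and suppress the sample size. The Hill estimator of $s_1,\dots,s_n\ge0$ is
\[
\frac1k\sum_{i=1}^k\log\frac{s_{(i)}}{s_{(k+1)}},
\]
read as $\infty$ if $s_{(k+1)}=0$.

\begin{theorem}[\citealp{Mason}]\label{thm:mason}
The Hill estimator of an i.i.d.\ sample converges in probability to $\gamma$ for every intermediate sequence if and only if the tail function is in $RV_{-\alpha}$.
\end{theorem}

The first part of the next theorem is due to \citet{Breiman}, and the second to \citet[Theorem 2.3 and Remark 2.4]{JMRS}.

\begin{theorem}\label{thm:jmrs}
Let $W$ be a random variable with values in $(0,1]$, and let $Z\ge0$ be independent of $W$. If the tail of $Z$ is in $RV_{-\alpha}$, then so is the tail of $ZW$. The reverse implication holds for all such $Z$ if and only if $\E W^{\alpha+i\theta}\ne0$ for all $\theta\in\mathbb R$.
\end{theorem}

We will need a version of the counterexample of \citet{JMRS}. For $\theta\neq0$ and $b=\alpha/(\alpha+|\theta|)$, differentiation shows that
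\begin{equation}\label{eq:example}
\PP(Z>x)=x^{-\alpha}\bigl(1+b\sin(\theta\log x)\bigr),\qquad x\ge1,
\end{equation}
defines a distribution. Its tail is not regularly varying and $\E Z^\alpha=\infty$, so it is in no maximum domain of attraction. Conditioning on $W$ gives
\begin{equation}\label{eq:product}
\PP(ZW>x)=x^{-\alpha}\Bigl(\E W^\alpha+b\operatorname{Im}\bigl(x^{i\theta}\,\overline{\E W^{\alpha+i\theta}}\bigr)\Bigr),\qquad x\ge1.
\end{equation}
If $\E W^{\alpha+i\theta}=0$, the tail of the product is thus exactly Pareto.

\section{Separating Hill estimator under misspecified scatter}\label{sec:fixed}

Let $d\ge2$, and let $X_1,X_2,\dots$ be i.i.d.\ copies of the elliptical vector
\[
X=\mu+\cR\Lambda U .
\]
Here $U$ is uniform on the unit sphere of $\mathbb R^d$, the generating variate $\cR\ge0$ is independent of $U$, and $\Sigma=\Lambda\Lambda^T$ is positive definite. Our only assumption on $\cR$ is that $\bar F(x)=\PP(\cR>x)$ is positive for all $x$. As in \citet{HDI}, the distribution is said to have extreme value index $\gamma$ if $\bar F\in RV_{-\alpha}$. We write $Y_i=\Lambda^{-1}(X_i-\mu)=R_iU_i$.

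For $m\in\mathbb R^d$ and a positive definite $S$, the separating Hill estimator $\hat H_{k,n}(m,S)$ is the Hill estimator of the distances
\[
\bigl((X_i-m)^TS^{-1}(X_i-m)\bigr)^{1/2},\qquad 1\le i\le n.
\]
Let $\cA$ be the compact set of symmetric positive semidefinite $d\times d$ matrices of operator norm one. Put $\|y\|_A=(y^TAy)^{1/2}$ for $A\in\cA$, and
\[
A(S)=\frac{\Lambda^TS^{-1}\Lambda}{\|\Lambda^TS^{-1}\Lambda\|}\in\cA .
\]
Up to a common factor, which does not affect the estimator, the distances above are $\|Y_i-\Lambda^{-1}(m-\mu)\|_{A(S)}$. The eigenvalues of $A(S)$ are proportional to those of $S^{-1}\Sigma$, and $A(S)=I$ exactly when $S$ is a multiple of $\Sigma$. Every positive definite member of $\cA$ is of the form $A(S)$.

Under known location the distances are i.i.d.\ copies of $\cR\|U\|_A$. We therefore define, for $A\in\cA$,
\[
\bar F_A(x)=\PP(\cR\|U\|_A>x),\qquad M_A(z)=\E\|U\|_A^z\quad(\operatorname{Re}z>0).
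\]
If $A$ is positive definite, then $M_A$ is an entire function.

\begin{definition}
A number $\alpha>0$ is a \emph{spurious tail index} of $A\in\cA$ if there is a generating variate with $\bar F_A\in RV_{-\alpha}$ and $\bar F\notin RV_{-\alpha}$.
\end{definition}

By Theorem \ref{thm:mason}, $\alpha$ is a spurious tail index of $A(S)$ exactly when $\hat H_{k_n,n}(\mu,S)$ can converge to $\gamma$ for all intermediate sequences without $\gamma$ being the extreme value index. By Theorem \ref{thm:jmrs}, the spurious tail indices are the positive real parts of the zeros of $M_A$.

For $d=2$, the function $M_A$ is, up to a nonvanishing factor, a Legendre function of its degree. Zeros of such functions are classically located by an energy identity for a second order differential equation. The following proof adapts that idea to a system of $d$ equations, with an indefinite energy.

\begin{theorem}\label{thm:half}
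Let $A\in\cA$. If the multiplicity $m$ of the eigenvalue $1$ is at least half of the rank of $A$, then $A$ has no spurious tail index. In particular, this holds for every $A\in\cA$ when $d=2$.
\end{theorem}

\begin{proof}
Fix $z$ with $\operatorname{Re}z=\alpha>0$. For a standard Gaussian vector $G$,
\[
\E\|G\|_A^z=M_A(z)\,\E\|G\|^z,\qquad \E\|G\|^z=2^{z/2}\,\frac{\Gamma((z+d)/2)}{\Gamma(d/2)}\ne0 .
\]
So we must show that $\E\|G\|_A^z\neq0$. This quantity does not change if the kernel of $A$ is discarded. We may thus assume that $A=\operatorname{diag}(a_1,\dots,a_d)$ with $d\le2m$, where $a_j=1$ for $j\le m$ and $0<a_j<1$ for $j>m$. The case $m=d$ is clear, so let $m<d$.

Put $b_j=1/a_j-1$. For $0\le t\le1$ define $q_t(y)=\sum_j(1+tb_j)y_j^2$ and
\[
J_j(t)=\int_{\mathbb R^d}y_j^2\|y\|^{z-2}e^{-q_t(y)/2}\,dy,\qquad J=\sum_jJ_j .
\]
Then $J(1)$ is a positive multiple of $\E\|G\|_A^z$, and $J_j(0)=J(0)/d\ne0$. The divergence of the vector field $y_j^2\|y\|^{z-2}e^{-q_t/2}\,y$ has integral zero, and so has $\partial_j(y_j\|y\|^ze^{-q_t/2})$. This gives
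\[
\int q_t\,y_j^2\|y\|^{z-2}e^{-q_t/2}\,dy=(d+z)J_j,\qquad
\int y_j^2\|y\|^{z}e^{-q_t/2}\,dy=\frac{J+zJ_j}{1+tb_j}.
\]
Since $t\,\partial_tq_t(y)=q_t(y)-\|y\|^2$, the second integral minus the first equals $2tJ_j'$. In terms of $W_j=t^{d/2}J_j$ and $W=\sum_jW_j$, this reads
\begin{equation}\label{eq:ode}
2t(1+tb_j)W_j'=W-z\,tb_jW_j .
\end{equation}

Write $W=W_++W_-$ with $W_+=\sum_{j\le m}W_j$, and set
\[
\Phi=\sum_{j\le m}|W_j|^2-\sum_{j>m}(1+tb_j)|W_j|^2,\qquad \Psi=\sum_{j>m}tb_j|W_j|^2 .
\]
By \eqref{eq:ode},
\[
t\frac{d}{dt}\Bigl((1+tb_j)|W_j|^2\Bigr)=\operatorname{Re}(W\overline{W_j})+(1-\alpha)\,tb_j|W_j|^2 .
\]
As $b_j=0$ for $j\le m$, summing with signs yields
\[
t\Phi'=|W_+|^2-|W_-|^2+(\alpha-1)\Psi .
\]
By symmetry $W_1=\dots=W_m$, so $|W_+|^2=m\sum_{j\le m}|W_j|^2$. Since $d-m\le m$, the Cauchy--Schwarz inequality gives $|W_-|^2\le m\sum_{j>m}|W_j|^2$. Hence
\begin{equation}\label{eq:cone}
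|W_+|^2-|W_-|^2\ge m(\Phi+\Psi),
\end{equation}
and consequently
\[
(t^{-m}\Phi)'\ge(\alpha+m-1)\,t^{-m-1}\Psi\ge0 .
\]
Now $t^{-m}\Phi=O(t^{d-m})\to0$ as $t\to0$, and $\Psi>0$ for small $t>0$. Thus $\Phi(1)>0$. By \eqref{eq:cone}, $|W_+(1)|>|W_-(1)|$, and so $J(1)=W(1)\ne0$.
\end{proof}

For positive definite matrices, no weaker condition on the multiplicities is sufficient. To prove this we use an elementary fact. If a continuous complex function on a closed disc has nonzero winding number about $0$ along the boundary, then every continuous function that is uniformly close enough to it has a zero.

\begin{theorem}\label{thm:sharp}
Let $m_1,\dots,m_r$ be positive integers with sum $d$ and $m_1<d/2$. Every $\alpha>0$ is a spurious tail index of some positive definite $A\in\cA$ whose distinct eigenvalues, in decreasing order, have multiplicities $m_1,\dots,m_r$.
\end{theorem}

\begin{proof}
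Put $p=m_1/2$ and $q=(d-m_1)/2$, so that $p<q$. For $h>0$, let $A_h$ be diagonal, with $m_1$ entries equal to $1$ and the others equal to $a=e^{-h}$. Then $\|U\|_{A_h}^2=1-(1-a)B$, where $B$ has the Beta$(q,p)$ distribution. Euler's integral gives $M_{A_h}(2s)={}_2F_1(-s,q;p+q;1-a)$. For nonreal $s$, the connection formula \citep[15.3.6]{AS} turns this into
\begin{align*}
\frac{M_{A_h}(2s)}{\Gamma(p+q)}={}&\frac{\Gamma(s+p)}{\Gamma(p)\Gamma(s+p+q)}\,{}_2F_1(-s,q;1-s-p;a)\\
&+a^{s+p}\,\frac{\Gamma(-s-p)}{\Gamma(q)\Gamma(-s)}\,{}_2F_1(s+p+q,p;1+s+p;a).
\end{align*}
Let $s=\alpha/2+i\tau$ with $\tau\ge d$. For all $j\ge0$,
\[
\left|\frac{-s+j}{1-s-p+j}\right|\le2,\qquad \left|\frac{s+p+q+j}{1+s+p+j}\right|\le2 .
\]
So, for $a<1/2$, both hypergeometric series differ from $1$ by at most $(1-2a)^{-q}-1$. By Stirling's formula, as $\tau\to\infty$,
\[
\frac{\Gamma(s+p)}{\Gamma(s+p+q)}\sim(i\tau)^{-q},\qquad\frac{\Gamma(-s-p)}{\Gamma(-s)}\sim(-i\tau)^{-p}.
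\]
Therefore, as $\min(h,\tau)\to\infty$,
\begin{equation}\label{eq:two}
\frac{\Gamma(p)(i\tau)^q}{\Gamma(p+q)}\,M_{A_h}(\alpha+2i\tau)=1+o(1)-(1+o(1))\,e^{\zeta},
\end{equation}
where, with a complex constant $c$ depending only on $p$ and $q$,
\[
\zeta=c+(q-p)\log\tau-(\alpha/2+p)h-ih\tau .
\]

For a fixed value of $h\tau$, the real part of $\zeta$ increases strictly from $-\infty$ to $\infty$ with $\tau$. Thus $(h,\tau)\mapsto\zeta$ is a homeomorphism of $(0,\infty)^2$ onto the half-plane $\operatorname{Im}\zeta<\operatorname{Im}c$. Consider the disc $|\zeta+2\pi iN|\le1$, and let the integer $N$ tend to infinity. On this disc $h\tau\to\infty$, while $(q-p)\log\tau-(\alpha/2+p)h$ stays bounded. Since $q>p$, both $h$ and $\tau$ tend to infinity uniformly. For large $N$, the left side of \eqref{eq:two}, as a function of $\zeta$, therefore has the same winding number along the boundary as $1-e^\zeta$, namely one.

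Fix such an $N$. Replace the eigenvalue $e^{-h}$ by the eigenvalues $e^{-h-j\eta}$ with multiplicities $m_j$, $2\le j\le r$. As $\eta\downarrow0$, the resulting change in the left side of \eqref{eq:two} tends to zero uniformly on the disc. For small $\eta>0$ the changed function thus has a zero.
\end{proof}

A typical misspecification has simple eigenvalues $1=a_1>\dots>a_d>0$. For such an $A$, let $\kappa=1/a_d$ be its condition number, and put
\[
w_j(z)=a_j^{(z+d-1)/2}\prod_{l\ne j}|a_j-a_l|^{-1/2}.
\]
On the real line, $w_1$ is constant and $w_2+\dots+w_d$ decreases from $\infty$ to $0$. Let $\alpha^*(A)$ be the unique real solution of
\[
w_1(\alpha^*)=w_2(\alpha^*)+\dots+w_d(\alpha^*).
\]

\begin{lemma}\label{lem:polygon}
Let $d\ge3$, and let $A\in\cA$ have simple positive eigenvalues. Then
\begin{equation}\label{eq:kappa}
\alpha^*(A)>\frac{d-2}{\kappa-1}-1 .
\end{equation}
If $0<\alpha<\alpha^*(A)$, there are complex numbers $\eta_j$ of modulus one such that $\sum_j\eta_jw_j(\alpha)=0$ and $\eta_2/\eta_3\notin\mathbb R$.
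\end{lemma}

\begin{proof}
Let $\beta$ be the right side of \eqref{eq:kappa}, and $\psi(x)=x^{\beta+d-1}/\prod_{l\ge3}(x-a_l)$. For $a_2\le x\le1$,
\[
\frac{x\psi'(x)}{\psi(x)}=\beta+1-\sum_{l\ge3}\frac{a_l}{x-a_l}\le\beta+1-\frac{d-2}{\kappa-1}=0 .
\]
Hence $w_2(\beta)^2/w_1(\beta)^2=\psi(a_2)/\psi(1)\ge1$. Since $w_3(\beta)>0$, this proves \eqref{eq:kappa}.

Now let $0<\alpha<\alpha^*(A)$, and write $w_j=w_j(\alpha)$. We claim that each $w_j$ is smaller than the sum of the others. For $j=1$ this follows from the definition of $\alpha^*$. For $j\ge2$, put $f(x)=x^{\alpha+d-1}$ and $P(x)=\prod_l(x-a_l)$, so that $w_l^2=f(a_l)/|P'(a_l)|$. Let $g$ be the polynomial of degree at most $d-2$ that interpolates $f$ at $a_2,\dots,a_d$. All divided differences of $f$ of order at most $d-1$ at positive nodes are positive. Newton's interpolation formula and its remainder thus give $0<g(a_1)<f(a_1)$. The degree of $g$ implies that $\sum_lg(a_l)/P'(a_l)=0$. Therefore
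\[
w_j^2=\left|\frac{g(a_j)}{P'(a_j)}\right|\le\sum_{l\ne j}\left|\frac{g(a_l)}{P'(a_l)}\right|<\sum_{l\ne j}w_l^2\le\Bigl(\sum_{l\ne j}w_l\Bigr)^2 .
\]
The claim follows. It implies that $w_1,\dots,w_d$ are the consecutive side lengths of a strictly convex polygon. Take the $\eta_j$ to be the directions of its sides.
\end{proof}

Part (ii) below uses Kronecker's theorem to close this polygon. That device goes back to Bohr and is standard for exponential sums (see \citealp{Moreno}).

\begin{theorem}\label{thm:generic}
Let $d\ge3$, and let $A\in\cA$ have simple positive eigenvalues.
\begin{enumerate}
\item[(i)] If $0<\alpha<\alpha^*(A)$, then for every sufficiently large $\theta$ there is a positive definite $A_\theta\in\cA$ with $M_{A_\theta}(\alpha+i\theta)=0$ and $\|A_\theta-A\|=O(1/\theta)$.
\item[(ii)] If $\log a_2,\dots,\log a_d$ are linearly independent over $\mathbb Q$, then $\alpha>0$ is an accumulation point of the spurious tail indices of $A$ if and only if $\alpha\le\alpha^*(A)$.
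\end{enumerate}
\end{theorem}

\begin{proof}
We may take $A$ diagonal. Then $M_A(z+i\theta)$ is an oscillatory integral over the sphere, with amplitude $\|u\|_A^z$ and phase $\log\|u\|_A$. The critical points of the phase are the coordinate vectors $\pm e_j$. In the coordinates $(u_l)_{l\ne j}$, the Hessian at $\pm e_j$ is diagonal with entries $(a_l-a_j)/a_j$, so its signature is $2j-d-1$. Put $\omega_j=e^{i\pi(2j-d-1)/4}$. The stationary phase formula \citep[Theorem 7.7.5]{Hormander} gives, with a constant $C_d>0$,
\begin{equation}\label{eq:phase}
C_d\,\theta^{(d-1)/2}M_A(z+i\theta)=\sum_{j=1}^d\omega_j\,a_j^{i\theta/2}\,w_j(z)+O(1/\theta)
\end{equation}
as $\theta\to\infty$. The error is locally uniform in $z\in\mathbb C$ and in the eigenvalues, as long as these are distinct and positive. For $0<\alpha<\alpha^*(A)$, take the $\eta_j$ of Lemma \ref{lem:polygon}, rotated so that $\eta_1=\omega_1$.

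(i) Choose $\phi_j=\phi_j(\theta)\in[0,2\pi)$ with $\omega_ja_j^{i\theta/2}e^{i\phi_j}=\eta_j$. Note that $\phi_1=0$. Let $(x_2,x_3)$ range over a small disc about the origin, and set the other $x_j$ to zero. Apply \eqref{eq:phase} at $z=\alpha$ to the matrix with eigenvalues $a_j\exp(2(\phi_j+x_j)/\theta)$. As $\theta\to\infty$, the right side converges uniformly to $\sum_j\eta_je^{ix_j}w_j(\alpha)$. This function of $(x_2,x_3)$ vanishes at the origin, and its differential there is invertible because $\eta_2/\eta_3\notin\mathbb R$. Its winding number along the boundary of the disc is thus $\pm1$, and the assertion follows.

(ii) Let $0<\alpha<\alpha^*(A)$. By Kronecker's theorem there are $\theta_n\to\infty$ with $\omega_ja_j^{i\theta_n/2}\to\eta_j$ for all $j$. Along this sequence, the left side of \eqref{eq:phase} converges locally uniformly to the entire function $\sum_j\eta_jw_j(z)$. The limit vanishes at $\alpha$, but not identically. By Hurwitz's theorem, $M_A$ has zeros $z_n+i\theta_n$ with $z_n\to\alpha$. So the spurious tail indices are dense in $(0,\alpha^*(A))$.

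Conversely, let $z$ range over a compact real interval to the right of $\alpha^*(A)$. There $w_1-\sum_{j\ge2}w_j$ is bounded away from zero. By \eqref{eq:phase} and complex conjugation, $M_A(z+i\theta)\neq0$ for large $|\theta|$. The remaining rectangle contains only finitely many zeros of $M_A$.
\end{proof}

The hypotheses of (ii) hold for $A(S)$ for Lebesgue almost every $S$. As an example, let $\Sigma=\operatorname{diag}(5,4,3)$ and use the Euclidean distance, $S=I$. The equation for $\alpha^*$ is $\sqrt2\,(4/5)^{1+\alpha^*/2}+(3/5)^{1+\alpha^*/2}=1$, so the spurious tail indices are dense in $(0,\alpha^*)$ with $\alpha^*\approx3.6$. By \eqref{eq:kappa}, this interval becomes arbitrarily long as $S$ approaches $\Sigma$. Theorem \ref{thm:generic} does not decide whether there are isolated spurious indices above $\alpha^*$.

\section{Separating Hill estimator under arbitrary estimates of location and scatter}\label{sec:est}

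Let now $\hat\mu_n$ be any random vectors and $\hat\Sigma_n$ any random positive definite matrices. They may depend on the sample in an arbitrary way, and they need not converge. In this section we write
\[
\hat A_n=A(\hat\Sigma_n),\qquad v_n=\Lambda^{-1}(\hat\mu_n-\mu),\qquad \Delta_n=\|v_n\|_{\hat A_n},
\]
\[
E_i=\|Y_i-v_n\|_{\hat A_n},\qquad D_i=\|Y_i\|_{\hat A_n}.
\]
Thus $\hat H_k=\hat H_{k,n}(\hat\mu_n,\hat\Sigma_n)$ is the Hill estimator of $E_1,\dots,E_n$. The property to be characterized is
\begin{equation}\label{eq:C}
\hat H_{k_n}\to_P\gamma\quad\text{for every intermediate sequence }k_n. \tag{C}
\end{equation}
The answer involves the set
\[
\cG=\{A\in\cA:\bar F_A\in RV_{-\alpha}\}.
\]

The distances are no longer independent, so Theorem \ref{thm:mason} does not apply. Instead, we first show that \eqref{eq:C} implies a weak form of regular variation: there is $K>1$ such that, for all large $t$,
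\begin{equation}\label{eq:B}
\bar F(Kt)\le\tfrac12\bar F(t)\qquad\text{and}\qquad\bar F(t)\le K\bar F(2t). \tag{B}
\end{equation}
This makes the rescaled tails relatively compact. We then test $\hat A_n$ against each of their limits by a suitable choice of $k_n$.

\subsection{Controlling the order statistics and the rescaled tails}

Every $A\in\cA$ has a unit eigenvector $e$ with $|\langle y,e\rangle|\le\|y\|_A\le\|y\|$ for all $y$. With $c_0=\PP(|\langle U,e\rangle|\ge1/2)>0$, it follows that
\begin{equation}\label{eq:compare}
c_0\bar F(2x)\le\bar F_A(x)\le\bar F(x).
\end{equation}
If $A\in\cG$, then $\bar F/\bar F_A$ is therefore bounded between positive constants at infinity. So \eqref{eq:B} holds whenever $\cG\ne\emptyset$. Let $Q(p)=\inf\{x:\bar F(x)\le p\}$. Recall that $Q(p)\le x$ if and only if $\bar F(x)\le p$.

\begin{lemma}\label{lem:quantile}
If $p_n\to0$ and $\sqrt n\,p_n\to\infty$, then, with probability tending to one,
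\[
\tfrac12Q(2p_n/c_0)\le D_{(\lfloor np_n\rfloor+1)}\le Q(p_n/2).
\]
If $\Delta_n=O_P(1)$, then $\max_{i\le k_n+1}|E_{(i)}/D_{(i)}-1|\to_P0$ for every intermediate $k_n$.
\end{lemma}

\begin{proof}
At most $np_n/2+O_P(\sqrt n)$ of the $R_i$ exceed $Q(p_n/2)$, and $D_i\le R_i$. This gives the upper bound. For each unit vector $e$, the set $\{y:|\langle y,e\rangle|\ge\frac12Q(2p_n/c_0)\}$ has probability at least $2p_n$ under the law of $Y_1$. Unions of two half-spaces form a Vapnik--Chervonenkis class, so their empirical probabilities have uniform error $O_P(n^{-1/2})$ \citep[Sections 2.5 and 2.6]{VW}. Each of these sets thus contains at least $2np_n-O_P(\sqrt n)$ observations, uniformly in $e$. This gives the lower bound.

Taking $p_n=\max(k_n/n,n^{-1/4})$ shows that $D_{(k_n+1)}\to_P\infty$. As in \citet{HDI}, the bound $|E_i-D_i|\le\Delta_n$ passes to the order statistics, and the second assertion follows.
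\end{proof}

\begin{lemma}\label{lem:necessary}
Assume \eqref{eq:C}. Then $\Delta_n=O_P(1)$ and \eqref{eq:B} holds. Moreover, for intermediate sequences with $l_n/k_n\to x\in(1,\infty)$,
\begin{equation}\label{eq:ratio}
D_{(k_n+1)}/D_{(l_n+1)}\to_Px^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
With probability tending to one, $E_{(l_n+1)}>0$. We have
\[
j\hat H_j-(j-1)\hat H_{j-1}=j\log\frac{E_{(j)}}{E_{(j+1)}}\ge0 .
\]
So $j\hat H_j$ is nondecreasing in $j$. Applying \eqref{eq:C} to finitely many sequences $\lfloor(1+\varepsilon)^ik_n\rfloor$, with $\varepsilon$ arbitrarily small, we get $\max_{k_n\le j\le l_n}|\hat H_j-\gamma|\to_P0$. Dividing the identity by $j$ and summing then gives
\begin{equation}\label{eq:Eratio}
\log\frac{E_{(k_n+1)}}{E_{(l_n+1)}}=\hat H_{l_n}-\hat H_{k_n}+\sum_{j=k_n+1}^{l_n}\frac{\hat H_{j-1}}{j}\to_P\gamma\log x .
\end{equation}

Since $|E_i-\Delta_n|\le R_i$, all but at most $k$ of the $E_i$ lie within $R_{(k+1)}$ of $\Delta_n$. If $3k<n$, then $E_{(k+1)}$ and $E_{(2k+1)}$ both do. Choose $L>1$ with $(L+1)/(L-1)<2^\gamma$. By \eqref{eq:Eratio} with $l_n=2k_n$,
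\[
\PP(\Delta_n>LR_{(k_n+1)})\to0
\]
for every intermediate $k_n$. Given any $x_n\to\infty$, take $k_n=\lfloor n\bar F(x_n)+n^{3/4}\rfloor$. Then $\PP(R_{(k_n+1)}\le x_n)\to1$, and so $\PP(\Delta_n>Lx_n)\to0$. As $x_n$ was arbitrary, $\Delta_n=O_P(1)$. Now \eqref{eq:ratio} follows from \eqref{eq:Eratio} and Lemma \ref{lem:quantile}.

Fix $x\ge8/c_0$ with $x^\gamma\ge6$. Combine \eqref{eq:ratio} with Lemma \ref{lem:quantile}, applied to $p_n$ and to $xp_n$. For $p=p_n$ and large $n$, this gives
\[
Q(2p/c_0)\le3x^\gamma Q(xp/2),\qquad Q(p/2)\ge\tfrac13x^\gamma Q(2xp/c_0).
\]
Any positive null sequence can be made to satisfy $\sqrt n\,p_n\to\infty$ by repeating its terms. Hence these inequalities hold for all small $p$. With $K=\max(3x^\gamma,4x/c_0)$, they imply that, for all small $p$,
\[
Q(p)\le KQ(2p),\qquad Q(Kp)\le\tfrac12Q(p).
\]
Taking $p=\bar F(t)/2$ in the first inequality and $p=\bar F(2t)$ in the second gives \eqref{eq:B}.
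\end{proof}

For the rest of this subsection assume \eqref{eq:B}. By iteration, there are $C,\beta_1,\beta_2>0$ such that, for all large $t$ and all $x\ge1$,
\begin{equation}\label{eq:potter}
C^{-1}x^{-\beta_1}\le\bar F(tx)/\bar F(t)\le Cx^{-\beta_2}.
\end{equation}
Convergence of measures on $\mathbb R^d\setminus\{0\}$ will mean convergence of the integrals of all bounded continuous functions that vanish near the origin.

\begin{definition}
A \emph{tail limit} is a limit $\nu$ of measures $p_n^{-1}\PP(Y_1/t_n\in\cdot)$, where $t_n\to\infty$ and $\bar F(t_n)/p_n$ is bounded away from $0$ and $\infty$. For a tail limit we put $T_A(x)=\nu(\|y\|_A>x)$ and
\[
\cG_\nu=\{A\in\cA:\ x^\alpha T_A(x)\text{ is constant on }(0,\infty)\}.
\]
\end{definition}

By \eqref{eq:potter} and Helly's theorem applied to the radial part, every such sequence of measures has a convergent subsequence. By \eqref{eq:compare} and \eqref{eq:potter}, each $T_A$ is finite and positive, with $T_A(0+)=\infty$ and $T_A(\infty)=0$.

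\begin{lemma}\label{lem:limits}
Let $\nu$ be a tail limit. If $\nu_n\to\nu$ and $A_n\to A$ in $\cA$, then
\begin{equation}\label{eq:map}
\nu_n(\|y\|_{A_n}>x)\to T_A(x)
\end{equation}
at every continuity point of $T_A$. Each $\cG_\nu$ is closed, and $\cG$ is the intersection of the sets $\cG_\nu$ over all tail limits.
\end{lemma}

\begin{proof}
The sets in \eqref{eq:map} lie in $\{\|y\|>x\}$. On any ball $\|y\|\le L$ we have $\|y\|_{A_n}\to\|y\|_A$ uniformly, and $\limsup_n\nu_n(\|y\|>L)\to0$ as $L\to\infty$. So \eqref{eq:map} follows from the portmanteau theorem. Taking $\nu_n=\nu$ shows that $\cG_\nu$ is closed.

If $\nu$ is the tail limit of $(t_n,p_n)$, then \eqref{eq:map} with $A_n=A$ gives $\bar F_A(t_nx)/p_n\to T_A(x)$ at continuity points. Hence $\cG\subset\cG_\nu$. Conversely, let $A$ belong to every $\cG_\nu$. Any $t_n\to\infty$ has a subsequence that defines a tail limit with $p_n=\bar F(t_n)$. Along it, $\bar F_A(t_nx)/\bar F_A(t_n)\to x^{-\alpha}$ for all $x>0$. Thus $A\in\cG$.
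\end{proof}

The last lemma concerns the tail empirical measure $\hat\nu_n=k_n^{-1}\sum_{i\le n}\delta_{Y_i/t_n}$. Its use in proving consistency of the Hill estimator is standard (see \citealp[Chapter 4]{Resnick}).

\begin{lemma}\label{lem:empirical}
Let $k_n$ be intermediate, and suppose that $(t_n,k_n/n)$ defines a tail limit $\nu$ along some subsequence. Then, along a further subsequence, almost surely $\hat\nu_n\to\nu$ and $\int(\log_+\|y\|)^2\,d\hat\nu_n$ is bounded.
\end{lemma}

\begin{proof}
Let $g$ be either $(\log_+\|y\|)^2$ or a bounded continuous function that vanishes near the origin. By \eqref{eq:potter}, the mean of $\int g\,d\hat\nu_n$ tends to the finite number $\int g\,d\nu$. Its variance is at most $nk_n^{-2}\,\E g(Y_1/t_n)^2=O(1/k_n)$. So $\int g\,d\hat\nu_n\to_P\int g\,d\nu$. Countably many $g$ determine the convergence of the measures, and a diagonal argument finishes the proof.
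\end{proof}

\subsection{Convergence of the separating Hill estimator and its converse}

The lemmas now yield the characterization of \eqref{eq:C}.

\begin{theorem}\label{thm:criterion}
For arbitrary $\hat\mu_n$ and $\hat\Sigma_n$, property \eqref{eq:C} holds if and only if
\[
\Delta_n=O_P(1),\qquad\cG\ne\emptyset,\qquad\text{and}\qquad\dist(\hat A_n,\cG)\to_P0 .
\]
\end{theorem}

\begin{proof}
Given $k_n$ and $t_n$, write $N_n(x)=\hat\nu_n(\|y\|_{\hat A_n}>x)$. For $u>0$ and large $n$,
\begin{equation}\label{eq:inverse}
D_{(\lfloor uk_n\rfloor+1)}/t_n=\inf\{x>0:N_n(x)\le u\}.
\end{equation}

\emph{Sufficiency.} Since $\cG\ne\emptyset$, condition \eqref{eq:B} holds and $\cG$ is closed. Let $k_n$ be intermediate and $t_n=Q(k_n/n)$. For large $n$,
\begin{equation}\label{eq:level}
\bar F(t_n)\le k_n/n<\bar F(t_n/2)\le K\bar F(t_n).
\end{equation}
By Lemma \ref{lem:quantile}, $\hat H_{k_n}$ differs by $o_P(1)$ from the Hill estimator of the $D_i$, which equals
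\[
\tilde H_n=\int_{\xi_n}^\infty N_n(x)\,\frac{dx}x,\qquad\xi_n=D_{(k_n+1)}/t_n .
\]
Every subsequence has a further subsequence along which, almost surely, $\dist(\hat A_n,\cG)\to0$ and the conclusions of Lemma \ref{lem:empirical} hold for some tail limit. It suffices to show that $\tilde H_n\to\gamma$ along it for every such outcome. Fix one. By compactness, we may pass to a subsequence once more and assume that $\hat A_n\to A\in\cG$.

Lemma \ref{lem:limits} gives $N_n(x)\to cx^{-\alpha}$ for all $x>0$, with some $c>0$. By \eqref{eq:inverse}, $\xi_n\to c^\gamma$. By Lemma \ref{lem:empirical} and Markov's inequality, $N_n(x)(\log x)^2$ is bounded uniformly in $n$ and $x\ge2$. Dominated convergence yields
\[
\tilde H_n\to\int_{c^\gamma}^\infty cx^{-\alpha-1}\,dx=\gamma .
\]

\emph{Necessity.} Lemma \ref{lem:necessary} gives $\Delta_n=O_P(1)$ and \eqref{eq:B}. Fix a tail limit $\nu$, defined by $(t_n,p_n)$. By repeating terms we may assume that $np_n\to\infty$. Then $k_n=\lfloor np_n\rfloor$ is intermediate, and $(t_n,k_n/n)$ defines $\nu$ along the full sequence of sample sizes.

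By Lemma \ref{lem:empirical} and \eqref{eq:ratio}, every subsequence has a further subsequence along which, almost surely, $\hat\nu_n\to\nu$ and
\[
D_{(\lfloor uk_n\rfloor+1)}/D_{(k_n+1)}\to u^{-\gamma}
\]
for all rational $u>0$. By monotonicity this then holds for all $u>0$. Fix such an outcome, and let $A$ be a cluster point of $\hat A_n$ along this subsequence. Along the indices on which $\hat A_n\to A$, \eqref{eq:map} shows that the quantity \eqref{eq:inverse} converges to
\[
T_A^{\leftarrow}(u)=\inf\{x:T_A(x)\le u\}\in(0,\infty)
\]
at every continuity point of $T_A^\leftarrow$. So $u^\gamma T_A^\leftarrow(u)$ is constant, which means that $A\in\cG_\nu$. We conclude that $\PP(\hat A_n\in B)\to0$ for every closed $B\subset\cA$ that is disjoint from $\cG_\nu$.

Now let $B\subset\cA$ be closed and disjoint from $\cG$. By Lemma \ref{lem:limits}, each point of $B$ has a closed neighborhood that is disjoint from some $\cG_\nu$. Finitely many of these cover $B$, so $\PP(\hat A_n\in B)\to0$. This is impossible for $B=\cA$, so $\cG\ne\emptyset$. The choice $B=\{A:\dist(A,\cG)\ge\varepsilon\}$ gives the remaining condition.
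\end{proof}

If the distribution has extreme value index $\gamma$, then $\cG=\cA$ by Theorem \ref{thm:jmrs}. Thus the consistency theorem of \citet{HDI} needs no condition on $\hat\Sigma_n$, and $\hat\mu_n=O_P(1)$ is enough. The next theorem gives cases in which the implication can be reversed.

\begin{theorem}\label{thm:converse}
Let $\hat\mu_n$ be arbitrary, and assume one of the following.
\begin{enumerate}
\item[(a)] $d=2$, and $\hat\Sigma_n$ is arbitrary.
\item[(b)] The largest eigenvalue of $\hat\Sigma_n^{-1}\Sigma$ has multiplicity at least $d/2$ almost surely.
\item[(c)] $\hat\Sigma_n$ is consistent up to scale, that is, $\hat A_n\to_PI$.
\item[(d)] $\hat\Sigma_n$ is the sample covariance matrix whenever the latter is nonsingular.
\end{enumerate}
Then \eqref{eq:C} holds if and only if the distribution has extreme value index $\gamma$ and $\Delta_n=O_P(1)$.
\end{theorem}

\begin{proof}
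In view of Theorem \ref{thm:criterion} and the remark above, it remains to show that \eqref{eq:C} implies $I\in\cG$. Assume \eqref{eq:C}. Then \eqref{eq:B} holds, $\cG$ is compact and nonempty, and $\dist(\hat A_n,\cG)\to_P0$. This settles (c).

Case (a) is contained in (b). In case (b), $\hat A_n$ lies in the compact set of those $A\in\cA$ whose eigenvalue $1$ has multiplicity at least $d/2$. This set must then meet $\cG$, and Theorem \ref{thm:half} gives $I\in\cG$.

In case (d), it suffices to prove that
\begin{equation}\label{eq:near}
\liminf_{n\to\infty}\PP(\|\hat A_n-I\|<\varepsilon)>0\quad\text{for every }\varepsilon>0 .
\end{equation}
Let $t_n=Q(1/n)$. As in \eqref{eq:level}, $1/K\le n\bar F(t_n)\le1$ for large $n$. By \eqref{eq:B}, $\PP(t_n<\cR\le Kt_n)\ge1/(2Kn)$. For a fixed integer $N$, let $\Omega_n$ be the event that exactly $N$ of $R_1,\dots,R_n$ lie in $(t_n,Kt_n]$ and the others are at most $t_n$. Then
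\[
\PP(\Omega_n)\ge\binom nN(2Kn)^{-N}\Bigl(1-\frac1n\Bigr)^n\to\frac{(2K)^{-N}}{e\,N!}>0 .
\]
On $\Omega_n$, the weights $\pi_i=R_i^2/\sum_{j\le n}R_j^2$ are at most $K^2/N$. The sample covariance matrix of the $Y_i$ is proportional to
\[
V_n=\sum_{i\le n}\pi_iU_iU_i^T-\frac1n\Bigl(\sum_{i\le n}\sqrt{\pi_i}\,U_i\Bigr)\Bigl(\sum_{i\le n}\sqrt{\pi_i}\,U_i\Bigr)^T,
\]
and $\hat A_n=V_n^{-1}/\|V_n^{-1}\|$ when $V_n$ is nonsingular. The $U_i$ are independent of the radii, with $\E U_i=0$ and $\E U_iU_i^T=I/d$. A second moment computation in the Frobenius norm gives, on $\Omega_n$,
\[
\E\bigl(\|V_n-I/d\|\,\big|\,R_1,\dots,R_n\bigr)\le\Bigl(\sum_{i\le n}\pi_i^2\Bigr)^{1/2}+\frac1n\le\frac K{\sqrt N}+\frac1n .
\]
Taking $N$ large and applying Markov's inequality proves \eqref{eq:near}.
\end{proof}

Finally, we show that the restriction to the plane in (a) is necessary, and that in (c) no fixed error can be tolerated, however small. A single distribution can even mislead the estimator at many scatter matrices simultaneously.

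\begin{theorem}\label{thm:failure}
Let $d\ge3$, $\gamma>0$ and $\varepsilon>0$, and let $\mu$ and $\Sigma$ be given. There is a generating variate that is in no maximum domain of attraction and has the following property. For every positive definite $S_0$ such that the condition number of $A(S_0)$ is at most
\[
\kappa_0=1+(d-2)\frac{\gamma}{1+\gamma},
\]
there is a positive definite $S$ with $\|A(S)-A(S_0)\|<\varepsilon$ such that, for every intermediate sequence,
\[
\sqrt{k_n}\,\bigl(\hat H_{k_n,n}(\mu,S)-\gamma\bigr)\to_D\mathcal N(0,\gamma^2).
\]
\end{theorem}

\begin{proof}
The matrices in $\cA$ with condition number at most $\kappa_0$ form a compact set, in which those with simple eigenvalues are dense. Choose a finite $\varepsilon/2$-net of this set that consists of matrices with simple eigenvalues. Since $(d-2)/(\kappa_0-1)-1=\alpha$, inequality \eqref{eq:kappa} gives $\alpha<\alpha^*(A)$ for each $A$ in the net. By Theorem \ref{thm:generic}(i), there is a single $\theta>0$ such that each $A$ in the net is at distance less than $\varepsilon/2$ from a positive definite $A_\theta\in\cA$ with $M_{A_\theta}(\alpha+i\theta)=0$.

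Let $\cR$ have the distribution \eqref{eq:example} with this $\theta$. Given $S_0$, choose one of the matrices $A_\theta$ within $\varepsilon$ of $A(S_0)$, and put $S=\Lambda A_\theta^{-1}\Lambda^T$, so that $A(S)=A_\theta$. By \eqref{eq:product},
\[
\bar F_{A(S)}(x)=M_{A(S)}(\alpha)\,x^{-\alpha},\qquad x\ge1 .
\]
With probability tending to one, the $k_n+1$ largest of the $\|Y_i\|_{A(S)}$ exceed $1$. On this event, the quantile transformation and R\'enyi's representation express $\hat H_{k_n,n}(\mu,S)$ as $\gamma$ times the average of $k_n$ independent standard exponential variables. The central limit theorem gives the result.
\end{proof}

\end{document}
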